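# Reordering cascaded random matrices: the reach and resolution of permuted matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of $N$ random transfer matrices can be multiplied out in $N!$ orders. Correlations between such products have been studied as a source of error in bootstrapped simulations. Here we ask instead which matrices the $N!$ products of one sample can reproduce, and how accurately. We treat independent, identically distributed isotropic matrices in a fixed semisimple group, with a bounded density and a finite second logarithmic moment. Suppose that the logarithmic singular values of the target, divided by $N$, converge. If the limit lies outside an explicit polytope, no ordering comes close. If it lies in the interior, the least relative error is, in probability, $(N!)^{-1/D}e^{(\kappa+o(1))N/D}$, where $D$ is the number of parameters matched and $\kappa$ is given in terms of spherical functions. In particular, under these assumptions a localised wire can be made almost perfectly transparent by rearranging its slabs. For one channel with slab transmissions $T_i$, the least reflection is $e^{o(N)}\prod_i\mathrm{AGM}(1,T_i^{-1/2})/N!$, where AGM is the arithmetic-geometric mean.

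## I. Introduction

A thick disordered medium is commonly modelled as a stack of independent slabs, so that its transfer matrix is a product of random matrices [1,2]. Such products typically grow exponentially with the number of slabs, which is the transfer matrix form of Anderson localisation. Byrnes, Greaves and Foreman [3] proposed reusing a pool of slabs in simulations. This led them to compute the covariance between two orderings of the same Gaussian factors, which is governed by the cycles of an associated permutation and is usually weak. Weak pairwise correlation suggests that one pool already contains a very large variety of media. It does not say which media these are, since a covariance sees neither rare orderings nor fine scales.

Several lines of work bear on this question. Erdős and Rényi [4] showed that subset sums of a few random elements cover a finite abelian group, and Lueker [5] showed that subset sums of random real numbers approximate targets exponentially well. In compact Lie groups, nets can be built from words in fixed or random generators [6,7], but there each generator may be used as often as desired. For products in which every factor is used exactly once, Anshelevich, Pritchett and Nguyen [8,9] showed that most orderings of suitable near-identity factors give nearly the same result. On the physical side, Horodynski *et al.* [10] made a disordered medium fully transmitting by adding a purpose-designed complementary medium. We know of no earlier determination of the accuracy attainable by reordering alone.

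In this work we determine that accuracy for isotropic ensembles, up to a factor $e^{o(N)}$. Section II gives the assumptions and the main result, and Section III applies it to Gaussian cascades and disordered wires. Section IV states the three estimates from which accurate orderings are constructed, and Section V discusses the scope of the result. All proofs are given in the Appendix.

## II. Reordering a pool of isotropic transfer matrices

### A. Ensembles

Let $G$ be a connected semisimple group of real matrices that is closed under transposition, with complex groups regarded as real. We also allow $G=SL^\pm_M(\mathbb R)$, the matrices of determinant $\pm1$. Let $G^0$ be the identity component and $K$ the subgroup of orthogonal matrices.

Each $g\in G$ can be written as $ke^{\lambda(g)}k'$ with $k,k'\in K$. The vector $\lambda(g)$ of logarithmic singular values lies in the closed Weyl chamber $\mathfrak a^+$ of a Cartan subspace $\mathfrak a$. We write $W$ for the Weyl group and $\rho$ for half the sum of the positive roots, counted with multiplicity. Using the trace inner product, we set $|g|=\|\lambda(g)\|$ and $B_r=\{g:|g|\le r\}$. For $SL_M$, the space $\mathfrak a$ consists of vectors with zero sum, $\mathfrak a^+$ of the nonincreasing ones, and $W$ permutes coordinates.

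A *pool* consists of independent *slabs* $X_1,\dots,X_N$ with a common law $\mu$. We assume throughout that:

1. $\mu$ is isotropic, meaning that $kXk'$ has the law of $X$ for all $k,k'\in K$;
2. $\mu$ has a bounded density $f$ with respect to Haar measure $m$;
3. $\mathbb E|X|^2<\infty$.

For an ordering $\alpha\in S_N$ we write $Z^\alpha=X_{\alpha_1}\cdots X_{\alpha_N}$.

One may wish to match a whole matrix, or only its reflection properties. To cover both, fix a closed subgroup $H\subset K$ meeting every component of $G$. Let $Y=G/H$ have dimension $D\ge1$, base point $o$ and a $G$-invariant Riemannian distance $d$. Given deterministic targets $g_N\in G$ and a nonempty compact set $\Omega\subset Y$, define

$$\epsilon_N=\max_{y\in\Omega}\ \min_{\alpha\in S_N} d\big(Z^\alpha g_N^{-1}o,\;y\big).\tag{1}$$

When $\Omega=\{o\}$, this is the least relative error in reproducing $g_N$. When $g_N=I$, it is the radius at which the permuted products cover $\Omega$.

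### B. Reach and resolution

Define $h(g)\in\mathfrak a$ by the Iwasawa decomposition $g\in Ke^{h(g)}\bar N$, where $\bar N$ is the unipotent group of the negative roots. For $s\in\mathfrak a$ put

$$\chi_s(g)=e^{\langle s+\rho,h(g)\rangle},\qquad \varphi_s(g)=\int_K\chi_s(gk)\,dk,\qquad \Lambda(s)=\mathbb E\log\varphi_s(X).\tag{2}$$

The $\varphi_s$ are the spherical functions of $G$, and $\Xi=\varphi_0$ is Harish-Chandra's function [11]. Finally, let

$$\Pi=\operatorname{conv}\big(W\,\mathbb E\lambda(X)\big),\qquad \kappa(x)=\sup_{s\in\mathfrak a}\big[\langle s+\rho,x\rangle-\Lambda(s)\big].\tag{3}$$

**Main result.** *Under assumptions 1–3, suppose that $\lambda(g_N)/N\to x$. If $x$ is in the interior of $\Pi$, then*

$$\frac1N\log\big(N!\,\epsilon_N^{D}\big)\longrightarrow\kappa(x)\quad\text{in probability}.\tag{4}$$

*If $x\notin\Pi$, then for some $c>0$,*

$$\mathbb P(\epsilon_N\ge cN)\longrightarrow1.\tag{5}$$

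Two points are always interior to $\Pi$: the origin and the Lyapunov vector $\gamma=\lim\lambda(X_1\cdots X_N)/N$. At these points,

$$\kappa(0)=-\mathbb E\log\Xi(X),\qquad \kappa(\gamma)=2\langle\rho,\gamma\rangle.\tag{6}$$

The position of the logarithm in $\kappa(0)$ matters. The density of $X_1\cdots X_N$ at a fixed point has exponential order $(\mathbb E\,\Xi)^N$ [12], so treating the orderings as $N!$ independent cascades would predict $-\log\mathbb E\,\Xi$. For noncompact $G$ this is strictly too small. The difference arises because all orderings share the same slab singular values.

## III. Consequences for cascaded models

| Ensemble | $G$ | $H$ | $D$ |
|---|---|---|---|
| Real Gaussian | $SL_M^\pm(\mathbb R)$ | $\{I,\mathrm{diag}(-1,1,\dots,1)\}$ | $M^2-1$ |
| Complex Gaussian | $SL_M(\mathbb C)$ | $\{I\}$ | $2M^2-2$ |
| Haar unitary | $SU(M)$ | $\{I\}$ | $M^2-1$ |
| Wire with time reversal | $Sp(2M,\mathbb R)$ | $K$ | $M(M+1)$ |
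| Wire without time reversal | $SU(M,M)$ | $K$ | $2M^2$ |

*Table I. Examples of the setting of Section II, with $M\ge2$ in the first three rows.*

### A. Gaussian cascades

Reordering cannot change a determinant. We therefore divide each real Gaussian matrix of Ref. [3] by $|\det|^{1/M}$, and each complex Gaussian matrix by a uniformly chosen $M$th root of its determinant. Integrating out the scale gives Haar densities proportional to $\|g\|_F^{-M^2}$ and $\|g\|_F^{-2M^2}$ respectively, where $\|\cdot\|_F$ is the Frobenius norm. Assumptions 1–3 thus hold.

By Eq. (4), the determinant is asymptotically the only obstruction to approximating a fixed matrix. The orderings of one sample cover any fixed compact set in $Y$ with radius

$$\epsilon_N=\Big(N!\prod_{i=1}^N\Xi(X_i)\Big)^{-1/D}e^{o(N)}.\tag{7}$$

Here and below $o(N)$ is understood in probability. For Haar unitaries, $\Xi=1$. For complex matrices with singular values $s_i$, one has $\Xi=\prod_{i<j}t_{ij}/\sinh t_{ij}$ with $t_{ij}=\log(s_i/s_j)$ [11]. For complex Gaussian matrices with $M=2$, this gives

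$$\kappa(0)=1+\gamma_E-\log\frac\pi2-\frac{7\zeta(3)}{\pi^2}\approx0.273,\tag{8}$$

where $\gamma_E$ is Euler's constant.

We may also take $g_N$ to be an independent cascade of $N$ slabs and condition on it. One sample can then be reordered to imitate another, with least relative error $(N!)^{-1/D}e^{(2\langle\rho,\gamma\rangle+o(1))N/D}$.

### B. Transparent wires

The transfer matrix $Z$ of an $M$-channel wire has singular values $e^{\pm x_1},\dots,e^{\pm x_M}$, and its total reflection is $\mathcal R=\sum_j\tanh^2x_j$ [2]. When $H=K$ and $\mathcal R$ is small, $\mathcal R$ is comparable to $d(Zo,o)^2$. Under assumptions 1–3, the best ordering therefore has

$$\mathcal R_{\min}=\Big(N!\prod_{i=1}^N\Xi(X_i)\Big)^{-2/D}e^{o(N)}.\tag{9}$$

All channels are thus opened at once, although a typical ordering transmits exponentially little. For one channel with slab transmissions $T_i$, Eq. (9) becomes

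$$\mathcal R_{\min}=\frac{e^{o(N)}}{N!}\prod_{i=1}^N\mathrm{AGM}\big(1,T_i^{-1/2}\big).\tag{10}$$

Taking $g_N^{-1}$ to be the transfer matrix of a second medium turns the pool into an anti-reflection coating for that medium. If the second medium is an independent single-channel wire of $N$ slabs from the same ensemble, with transmission $T$, then Eq. (6) gives $\mathcal R_{\min}=e^{o(N)}/(N!\,T)$.

## IV. Construction of accurate orderings

The lower bound on $\epsilon_N$ is a first moment estimate. The upper bound combines three statements about a pool of $n$ slabs.

### A. Steering

Let $\mathcal X\subset\mathfrak a^+\cap\operatorname{int}\Pi$ be compact and let $\delta>0$. With probability $1-O(1/n)$, simultaneously for all $g$ with $\lambda(g)/n\in\mathcal X$,

$$\#\{\alpha\in S_n:|Z^\alpha g^{-1}|\le\delta n\}\ \ge\ n!\,e^{-n\kappa(\lambda(g)/n)-\delta n}.\tag{11}$$

This supplies enough orderings, but only in a very coarse neighbourhood of the target.

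### B. Separation

Given orderings $\alpha$ and $\beta$, relabel the slabs so that $\alpha$ is the identity, and put $\beta_0=0$ and $\beta_{n+1}=n+1$. Let $\sigma$ be the permutation $\beta_i\mapsto\beta_{i+1}-1$ of $\{0,\dots,n\}$. This is the permutation that governs the covariances in Ref. [3]. If it has $c(\sigma)$ cycles, we call $(n+1-c(\sigma))/2$ the *genus* of the pair. It is also Christie's block-interchange distance [13].

There are constants $\ell$ and $C$, independent of $n$, such that every pair of genus at least $\ell$ satisfies

$$\mathbb P\Big((Z^\alpha)^{-1}Z^\beta\in E,\ \ \sum_i|X_i|\le r\Big)\le e^{Cr}m(E)\tag{12}$$

for all Borel sets $E\subset G$ and all $r\ge1$. We call such pairs *far* and all others *near*. For a near pair, $\sigma$ is a product of fewer than $2\ell$ transpositions. Since $\sigma$ determines $\beta$, each ordering is near at most $(n+1)^{4\ell}$ orderings.

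### C. Filling

Write $Y_r=B_ro$ and fix $R\ge2$. There is a constant $c_0>0$, and a randomised way of splitting the pool into two parts, with the following property. Let $V$ be the product of the first part in its original order, and let $\mathcal W$ be the set of all permuted products of the second part. Suppose that $S\subset Y_{c_0n}$ has invariant measure $m(S)\ge e^{-c_0n}$, and depends only on $V$ and on data independent of the pool and its splitting. Then, with probability tending to one,

$$m(Y_{R-1}\setminus\mathcal WS)\le\exp(-e^{c_0n}).\tag{13}$$

The proof adapts the doubling and hole-filling ideas used for random subset sums [4,5].

Filling does not exploit most orderings of its pool. Devoting a fraction $\tau$ of the slabs to it would therefore cost a factor of about $N^{\tau N}$. We instead steer through a sequence of geometrically shrinking pools, and use only about $N^{2/3}$ slabs for filling.

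## V. Scope and possible extensions

The matrix size is fixed throughout, and we make no claim for $x$ on the boundary of $\Pi$. The proof shows that accurate orderings exist, but does not find them efficiently. Each slab has a single transfer matrix, so the transparency in Section III concerns a single frequency.

Isotropy is not used in Eq. (12). It is essential to our evaluation of $\kappa$, and the ballistic model $I+\Delta X$ of Ref. [3] is therefore not covered. It would also be interesting to resolve the factor $e^{o(N)}$, and to decide whether the products nearest a target have Poisson statistics.

## VI. Conclusions

For isotropic ensembles satisfying assumptions 1–3, we have shown that the permuted products of one sample reach every target whose scaled logarithmic singular values converge to an interior point of $\Pi$. They do so at the scale $(N!)^{-1/D}$ suggested by counting, with an exponential correction given by Eq. (3). The cycle structure that measures unwanted correlations in bootstrapped simulations also shows that almost all pairs of orderings can be distinguished at this much finer scale. One consequence is that localisation in such a wire can be removed without altering any of its slabs.

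## Appendix: Proofs of the reordering results

We write "w.h.p." for "with probability tending to one". Positive constants $c$ and $C$ may change from line to line.

### 1. Preliminary estimates

The length $|g|$ is subadditive and satisfies $|g^{-1}|=|g|$. Multiplying $g$ on either side by $g'$ moves $\lambda(g)$ by at most $|g'|$. For $r\ge1$, the set $B_r$ is covered by $e^{Cr}$ left translates of any fixed neighbourhood of $I$.

We put $|go|=|g|$, and also write $m$ for the image of Haar measure on $Y$. Since $G$ is unimodular, $m\{g:gy\in S\}=m(S)$ for every $y\in Y$. All $d$-balls of a given radius $\epsilon\le2$ have the same measure, which is comparable to $\epsilon^D$.

Kostant's convexity theorems [14] give

$$h(gK)=\operatorname{conv}W\lambda(g),\qquad \lambda(g_1\cdots g_n)\in\operatorname{conv}W\sum_i\lambda(g_i).\tag{A1}$$

In particular, $\|h(g)\|\le|g|$. We use the following classical facts [11]. The function $\varphi_s$ is bi-$K$-invariant, is $W$-invariant in $s$, and equals $1$ for $s=\pm\rho$. Moreover,

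$$\int_K\chi_s(g'kg)\,dk=\varphi_s(g')\chi_s(g),\tag{A2}$$

$$\varphi_s(g)\le C(1+|g|)^Ce^{\langle s-\rho,\lambda(g)\rangle}\qquad(s\in\mathfrak a^+).\tag{A3}$$

We also need two lower bounds, valid for $z\in\mathfrak a^+$ and every $s\in\mathfrak a$:

$$\int_K\mathbf 1\{|e^zke^{-z}|\le1\}\,dk\ge ce^{-2\langle\rho,z\rangle},\qquad \varphi_s(e^z)\ge c_se^{\langle s-\rho,z\rangle}.\tag{A4}$$

The Lie algebra of $K$ has a basis consisting of vectors commuting with $\mathfrak a$ and vectors $E-E^T$, with $E$ in the space of a positive root $\phi$. Restrict the former coefficients to size $c$ and the latter to size $ce^{-\phi(z)}$. The resulting elements stay small after conjugation by $e^z$, and their exponentials give the first bound. The second follows because $h(e^zk)=h(e^zke^{-z})+z$.

The gradient $\nabla_s\log\varphi_s(g)$ is an average of $h(gk)$ against a positive density on $K$. Hence $\Lambda$ is finite, convex and differentiable. By Eq. (A1) and dominated convergence, $\Lambda(ts)/t\to\max_{z\in\Pi}\langle s,z\rangle$ as $t\to\infty$.

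For $x\in\mathfrak a^+\cap\operatorname{int}\Pi$, the supremum in Eq. (3) is therefore attained. By $W$-invariance we may choose a maximiser $s\in\mathfrak a^+$, and it satisfies $\nabla\Lambda(s)=x$. The function $\kappa$ is finite and convex on $\operatorname{int}\Pi$, hence continuous there. Taking $s=-\rho$ shows that $\kappa\ge0$.

### 2. Proof of Eq. (5) and the lower bound in Eq. (4)

By Eq. (A1) and the law of large numbers, uniformly in $\alpha$,

$$|Z^\alpha g_N^{-1}|\ge\|\lambda(Z^\alpha)-\lambda(g_N)\|\ge N\operatorname{dist}(x,\Pi)-o(N).$$

Since $y\mapsto|y|$ is Lipschitz on $Y$, Eq. (5) follows.

Now let $x$ be interior, with maximiser $s$. Fix $y\in\Omega$ and $\delta>0$. The event

$$\mathcal G=\Big\{\max_i|X_i|\le\delta N,\ \ \sum_i\log\varphi_s(X_i)\le N(\Lambda(s)+\delta)\Big\}$$

holds w.h.p. Choose $k\in K$ with $g_N^{-1}k\in Ke^{-\lambda(g_N)}$. For a fixed ordering write $Z^\alpha=X_{\alpha_1}Z'$, and set

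$$\Theta=\frac{\chi_s(Z'g_N^{-1}k)\,e^{\langle s+\rho,\lambda(g_N)\rangle}}{\prod_{i\ne\alpha_1}\varphi_s(X_i)}.$$

Isotropy and Eq. (A2) give $\mathbb E\Theta=1$, and $\Theta$ does not involve $X_{\alpha_1}$.

Suppose that $\mathcal G$ holds and $d(Z^\alpha g_N^{-1}o,y)\le\epsilon\le1$. Then $|Z'g_N^{-1}|\le\delta N+C$. For large $N$ this forces $\Theta\ge e^{N\kappa(x)-C\delta N}$, with $C$ independent of $\delta$. Given the other slabs, the distance condition has probability at most $C\epsilon^D$, because $f$ is bounded. Markov's inequality for $\Theta$ and a union bound now give

$$\mathbb P(\mathcal G,\ \epsilon_N\le\epsilon)\le C\,N!\,\epsilon^De^{-N\kappa(x)+C\delta N}.$$

As $\delta$ is arbitrary, this proves the lower bound.

### 3. Proof of Eq. (11)

*Reaching a target with a fresh block.* Write $Z_L=X_1\cdots X_L$, and let $\mathbb P_*$ denote probability conditional on all the $\lambda(X_i)$. For almost every such sequence, $\sum_{i\le L}|X_i|=O(L)$. By Eq. (A2), also

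$$\mathbb E_*\varphi_s(Z_L)=\prod_{i\le L}\varphi_s(X_i)=e^{L\Lambda(s)+o(L)}\quad\text{for all }s.$$

For $s\in\mathfrak a^+$, tilt $\mathbb P_*$ by the density $\varphi_s(Z_L)/\prod_i\varphi_s(X_i)$. By Eqs. (A3) and (A4), the tilted expectation of $e^{\langle v,\lambda(Z_L)\rangle}$ is at most $e^{L[\Lambda(s+v)-\Lambda(s)]+o(L)}$ for every $v\in\mathfrak a$. Chernoff's bound shows that, under the tilted law,

$$\lambda(Z_L)/L\to\nabla\Lambda(s)\quad\text{in probability}.\tag{A5}$$

Let $s$ be a maximiser for an interior point $x'\in\mathfrak a^+$. Undoing the tilt, we find that $\lambda(Z_{L-1})=Lx'+o(L)$ with $\mathbb P_*$-probability at least $e^{-L\kappa(x')+2L\langle\rho,x'\rangle-o(L)}$.

If $\lambda(u')=Lx'$, then $|Z_{L-1}u'^{-1}|$ is distributed as $|e^{\lambda(Z_{L-1})}ke^{-Lx'}|$, with $k$ independent and uniform in $K$. Equation (A4) thus gives, for every $\eta>0$ and uniformly in such $u'$,

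$$\mathbb P_*\big(|Z_{L-1}u'^{-1}|\le\eta L/4\big)\ge e^{-L\kappa(x')-o(L)}.\tag{A6}$$

*Blocks that draw evenly on the pool.* Fix $x\in\mathcal X$ and a small $\theta>0$. Choose $\eta$ so that the closed $\eta$-ball about $x$ lies in $\operatorname{int}\Pi$ and $\kappa\le\kappa(x)+\theta/2$ on it. Choose a finite $\eta/4$-net of the part of this ball in $\mathfrak a^+$.

Call $u\in G$ *allowed* if $\|\lambda(u)-Lx\|\le\eta L$. If $u$ is allowed and $|X_L|\le\eta L/4$, then $\lambda(uX_L^{-1})$ is within $\eta L/2$ of $Lx'$ for some net point $x'$. Let $u'$ be obtained from $uX_L^{-1}$ by replacing its logarithmic singular values with $Lx'$. The event in Eq. (A6) then implies

$$E_u=\{|Z_Lu^{-1}|\le3\eta L/4\}.$$

We can therefore fix a large $L\ge4/\eta$ and an event $\mathcal T$, determined by $\lambda(X_1),\dots,\lambda(X_L)$, with $\mathbb P(\mathcal T)\ge1/(1+\theta)$ and the following properties. On $\mathcal T$, all $L$ slabs lie in $B_{\eta L/4}$, and every allowed $u$ satisfies

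$$p_u:=\mathbb P\big(E_u\mid\lambda(X_1),\dots,\lambda(X_{L-1}),X_L\big)\ge(1+\theta)e^{-L(\kappa(x)+\theta)}.$$

Define a probability law $\mathbb Q_u$ on blocks by

$$\frac{d\mathbb Q_u}{d\mu^{\otimes L}}=\frac{\mathbf 1_{\mathcal T}\mathbf 1_{E_u}}{\mathbb P(\mathcal T)\,p_u}\le e^{L(\kappa(x)+\theta)}.\tag{A7}$$

We claim that each one-slab marginal of $\mathbb Q_u$ is at most $(1+\theta)\mu$. Under $\mathbb Q_u$, the data $\lambda(X_1),\dots,\lambda(X_{L-1}),X_L$ have their original law conditioned on $\mathcal T$. This proves the claim for $X_L$ and for the singular values of the other slabs.

The density in Eq. (A7) is unchanged by $X_1\mapsto kX_1$ and by each substitution $(X_i,X_{i+1})\mapsto(X_ik^{-1},kX_{i+1})$. For $i=L-1$, this uses the right $K$-invariance of the conditional law of $Z_{L-1}$. Hence $X_1,\dots,X_{L-1}$ each remain isotropic, which proves the claim.

*Selecting blocks from a given pool.* Partition $B_{\eta L/4}$ into finitely many Borel cells. Make them so small that replacing each slab of a block by another in its cell changes $|Z_Lu^{-1}|$ by at most $1$, for every allowed $u$. This is possible by compactness. Ignore null cells, and let $\mu_i>0$ be the mass of cell $i$.

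By Chebyshev's inequality, with probability $1-O(1/n)$ the pool has $n_i\ge(1-\theta)n\mu_i$ slabs in every cell $i$, and

$$\sum_j|X_j|\,\mathbf 1\{|X_j|>\theta^{-1/2}\}\le(\mathbb E|X|^2+1)\sqrt\theta\,n.$$

Fix such a pool. Any $4\theta n$ of its slabs have total length at most $C\sqrt\theta\,n$. In the rest of this subsection, $C$ is independent of $\theta$ and $x$.

Let $g=ke^{\lambda(g)}k'$ satisfy $\|\lambda(g)-nx\|\le\theta n$. We select $t_*=\lfloor(1-3\theta)n/L\rfloor$ blocks, placing each to the left of the previous ones. Let $z_t$ be the product of the first $t$ blocks, and put $\Delta_t=z_tk'^{-1}e^{-tLx}$, so that $|\Delta_0|=0$.

If $|\Delta_t|\le\eta L$, then $u_t=e^{Lx}\Delta_t^{-1}$ is allowed. Draw a sequence of $L$ cells according to $\mathbb Q_{u_t}$, and take unused slabs uniformly from those cells. If their product is $b$, then $\Delta_{t+1}=bu_t^{-1}$, so again $|\Delta_{t+1}|\le\eta L$.

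The procedure fails only if a cell is exhausted. The conditional expected demands on cell $i$ sum to at most $(1-3\theta)(1+\theta)n\mu_i\le(1-2\theta)n\mu_i$. By Azuma's inequality, the procedure succeeds with probability at least $1/2$ for large $n$, uniformly in $g$.

On success, place the remaining slabs on the left in any order. There are between $3\theta n$ and $4\theta n$ of them, and the resulting product satisfies

$$|Z^\alpha g^{-1}|\le C\sqrt\theta\,n+\eta L+\|t_*Lx-\lambda(g)\|\le C\sqrt\theta\,n.$$

It remains to count these orderings. Consider a successful outcome using $k_i$ slabs from cell $i$. By Eq. (A7) and the inequality $n_i!/(n_i-k_i)!\ge(n_i/e)^{k_i}$, its probability is at most

$$e^{n(\kappa(x)+\theta)}\prod_i\mu_i^{k_i}\frac{(n_i-k_i)!}{n_i!}\le e^{n(\kappa(x)+\theta)}\Big(\frac{e}{(1-\theta)n}\Big)^{t_*L}.$$

Each outcome has $(n-t_*L)!\ge(3\theta n/e)^{n-t_*L}$ completions. The number of orderings obtained is thus at least

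$$\tfrac12(n/e)^n(1-\theta)^n(3\theta)^{4\theta n}e^{-n(\kappa(x)+\theta)}\ge n!\,e^{-n\kappa(x)-C\sqrt\theta n}.$$

Apply this to each $x$ in a finite $\theta$-net of $\mathcal X$. For small $\theta$, the uniform continuity of $\kappa$ on $\mathcal X$ gives Eq. (11).

### 4. Proof of Eq. (12)

*Products of commutators.* Let $\nu_r$ be the image of Haar measure on $B_r\times B_r$ under $[p,q]=pqp^{-1}q^{-1}$. We first show that, for some fixed $\ell$,

$$\nu_r^{*\ell}\le e^{Cr}m\qquad(r\ge1).\tag{A8}$$

We follow the route from Jacobian estimates to Young's inequality used by Glazer, Hendel and Sodin [15], keeping track of the dependence on $r$.

In left-invariant frames, the differential of the commutator is $\operatorname{Ad}(qp)\mathcal L$, where

$$\mathcal L(\xi,\xi')=(\operatorname{Ad}q^{-1}-1)\xi+(1-\operatorname{Ad}p^{-1})\xi'.$$

Its normal Jacobian $\mathcal J$ therefore satisfies $\mathcal J^2=\det\mathcal L\mathcal L^T$. Duality under the Killing form shows that $\mathcal J>0$ exactly when $\operatorname{Ad}p$ and $\operatorname{Ad}q$ have no common nonzero fixed vector (cf. Ref. [16]).

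Such pairs exist in every component of $G\times G$. For connected $G$, exponentiate small multiples of two generators of the Lie algebra, which exist by Ref. [17]. For $SL_M^\pm(\mathbb R)$, take $p$ diagonal with distinct entries and $q$ with no zero entry.

The function $\mathcal J^2$ is polynomial in the entries of $\operatorname{Ad}p^{-1}$ and $\operatorname{Ad}q^{-1}$. Its left translates, restricted to $G^0\times G^0$, thus span a finite-dimensional space of analytic functions, on which we fix a norm. Operator norms in a finite-dimensional representation grow at most exponentially in $|g|$. Hence every translate of $\mathcal J^2$ by an element of $B_r^2$ has norm at least $e^{-Cr}$.

For any such space, Proposition 3.4 of Ref. [18] gives a neighbourhood of the identity on which every nonzero member $F$ satisfies $|F|\le t\|F\|$ only on a set of measure at most $Ct^c$. Covering $B_r^2$ by translates of this neighbourhood gives

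$$m^{\otimes2}\{(p,q)\in B_r^2:\mathcal J\le t\}\le e^{Cr}t^c.$$

The regular parts of the fibres of the commutator are semialgebraic manifolds of dimension $\dim G$ and bounded complexity. By the Cauchy–Crofton formula, their Euclidean volume inside a ball of radius $a$ is at most $Ca^{\dim G}$ [19]. The set $B_r^2$ has Euclidean radius at most $e^{Cr}$, and on it the Euclidean and invariant metrics agree within a factor $e^{Cr}$. The coarea formula therefore yields

$$\nu_r(E)\le e^{Cr}\big(t^c+m(E)/t\big).$$

Taking $t=m(E)^{1/2}$, or using the total mass when $m(E)>1$, we obtain $\nu_r(E)\le e^{Cr}m(E)^{c}$ for some $c\in(0,1)$. Thus $\nu_r$ has a density, which exceeds $t$ on a set of measure at most $(e^{Cr}/t)^{1/(1-c)}$. For an integer $\ell>1/c$, its $L^{\ell/(\ell-1)}$ norm is consequently at most $e^{Cr}$. Young's inequality gives Eq. (A8).

*Extracting commutators.* Regard $w=(Z^\alpha)^{-1}Z^\beta$ as a word in which each letter occurs once with each sign. Gluing the corresponding sides of a $2n$-gon gives a closed orientable surface.

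Take $\alpha$ to be the identity and number the corners along $Z^\alpha$ by $0,\dots,n$. The gluing identifies corner $\beta_i$ with corner $\beta_{i+1}-1$. The surface therefore has $c(\sigma)$ vertices, $n$ edges and one face, so its genus is that defined in Section IV.

A word of positive genus has two interlaced letters, since otherwise it cancels completely and gives a sphere. Calling these letters or their inverses $a$ and $b$, direct multiplication shows that

$$w=w_1\,a\,w_2\,b\,w_3\,a^{-1}w_4\,b^{-1}w_5=[p,q]\;w_1w_4w_3w_2w_5,$$

where

$$p=w_1\,a\,(w_1w_4w_3)^{-1},\qquad q=w_1w_4w_3w_2\,b\,(w_1w_4)^{-1}.$$

This is the handle extraction step in the classification of surfaces [20]. The remaining word omits $a$ and $b$, and has genus one less.

Repeating the step gives $w=[p_1,q_1]\cdots[p_\ell,q_\ell]w'$, where $w'$ omits all $2\ell$ extracted letters. Condition on the other slabs. Each $p_j$ or $q_j$ is a two-sided translate of its own letter, or of its inverse, by words in letters extracted later or not at all. The change of variables to $(p_1,q_1,\dots,p_\ell,q_\ell)$ is thus triangular and preserves Haar measure.

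If $\sum_i|X_i|\le r$, all the new variables lie in $B_{4r}$. The conditional probability of the event in Eq. (12) is hence at most $\|f\|_\infty^{2\ell}\,\nu_{4r}^{*\ell}(Ew'^{-1})$. Equation (A8) completes the proof.

### 5. Proof of Eq. (13)

*Prescribing several orderings at once.* We claim that, for any integer $n_F$ and compact $\mathcal C\subset G^0$, some fixed number of slabs has $n_F$ orderings whose joint product law dominates a positive multiple of Haar measure on $\mathcal C^{n_F}$.

On a connected group, a measure that dominates a multiple of Haar measure near the identity has a convolution power that does so on any given compact set. Concatenating independent blocks convolves their joint laws. It is therefore enough to prove the claim near $(I,\dots,I)$.

The density $f*f$ is continuous and isotropic. It is positive at some $e^z$, and hence at $e^{\omega z}$ for all $\omega\in W$. Since $\sum_\omega\omega z=0$, the density $f^{*2|W|}$ is positive near $I$. This proves the claim for $n_F=1$. We may thus form independent composite slabs $U_1,\dots,U_5$ whose densities are bounded below near any prescribed points of $G^0$.

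Consider

$$P=U_1U_2U_3U_4U_5,\qquad P'=U_2U_1U_4U_3U_5.$$

Choose $p,q\in G^0$ with $\mathcal J(p,q)>0$. At $(q^{-1},p^{-1},p,q,I)$ both products equal $I$. The map to $(P,P')$ is a submersion there, because $PP'^{-1}=U_1U_2[U_3,U_4](U_2U_1)^{-1}$ is submersive in $(U_3,U_4)$ and does not involve $U_5$.

Take $n_F$ independent copies. The products $P_1\cdots P_{j-1}P_j'P_{j+1}\cdots P_{n_F}$, for $1\le j\le n_F$, are orderings of the same slabs. They define a submersion at a point mapped to $(I,\dots,I)$, which proves the claim.

*Switches.* Cover $B_{2R+1}\cap G^0$ by finitely many nonempty, relatively compact open sets $O_j\subset G^0$. Choose them so that $|w^{-1}w'|\le1$ and $|w'w^{-1}|\le1$ whenever $w,w'\in O_j$. A *switch* $F$ consists of $l$ independent Haar-uniform points from each $O_j$, and we let $n_F$ be its size. The constant $l$ is chosen below.

By the claim, the law of a block of suitable fixed length is a mixture with a component of positive weight under which $n_F$ of its permuted products form a switch. Cut the pool into such blocks. Those drawn from this component form the second part of the pool, and all other slabs form the first part. Conditional on this division and on the first part, we have independent switches, and w.h.p. there are at least $cn$ of them.

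For every $v\in G^0$, each switch contains an element $w$ with

$$|wv|\le\max(|v|-1,\,1).\tag{A9}$$

Indeed, the polar decomposition gives $w_0\in B_2\cap G^0$ with $|w_0v|=\max(|v|-2,0)$, and we take $w$ from a set $O_j$ containing $w_0$.

*The effect of one switch.* Let $|v|\le1$, and let $A\subset vY_R$ have measure $a\,m(Y_R)$ with $a>0$. Put $a'=m(FA\cap Y_R)/m(Y_R)$. For $y\in Y_R$, let $p_j$ be the probability that $w^{-1}y\in A$ when $w$ is uniform in $O_j$. Then

$$\mathbb P(y\notin FA)=\prod_j(1-p_j)^l.$$

Every $w\in G^0$ with $w^{-1}y\in A$ lies in $B_{2R+1}$, so $\sum_jp_j\ge c_1a$. Next write $y=w_0o$ with $w_0\in B_R\cap G^0$, and choose $O_j\ni w_0$. Then $O_j^{-1}y\subset Y_1\subset vY_R$, so $1-p_j\le C_1(1-a)$ for this $j$. The constants $c_1$ and $C_1>1$ do not depend on $l$. For a sufficiently large fixed $l$,

$$\mathbb E(1-a')\le\min\big\{e^{-c_1la},\,[C_1(1-a)]^l\big\}\le(1-a)^4.$$

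The last inequality uses the second term when $1-a\le C_1^{-2}$, and the first term otherwise. It follows that

$$\mathbb P\big(1-a'\le(1-a)^2\big)\ge\frac1{2n_F}.\tag{A10}$$

For $a\ge1/4$, Markov's inequality gives probability at least $7/16$. For $a<1/4$, we have $\mathbb Ea'\ge5a/2$ and $a'\le n_Fa$, so $\mathbb P(a'\ge2a)\ge1/(2n_F)$.

*Iteration.* By the pigeonhole principle, $S$ occupies a proportion $a_0\ge e^{-C_2c_0n}$ of some $vY_R$ with $v\in G^0$ and $|v|\le c_0n$. Here $C_2$ is independent of $c_0$. By Eq. (A9), $\lceil c_0n\rceil$ switches move this piece to a position with $|v|\le1$.

Apply the remaining switches in turn. If the event in Eq. (A10) occurs, replace $(A,v)$ by $(FA\cap Y_R,I)$. Otherwise replace it by $(wA,wv)$, with $w$ as in Eq. (A9), which preserves the proportion $a$.

For small $c_0$, there are w.h.p. at least $2(C_2+1)c_0n$ successes. Each one at least squares the uncovered proportion, which is therefore finally at most $\exp(-a_04^{(C_2+1)c_0n})$. The final set lies in $\mathcal WS$, and $Y_{R-1}\subset vY_R$. Equation (13) follows.

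### 6. Proof of the upper bound in Eq. (4)

Fix $\delta>0$ and define $\epsilon$ by $N!\,\epsilon^D=e^{N(\kappa(x)+\delta)}$. We show that $\epsilon_N\le2\epsilon$ w.h.p.

For a small fixed $\tau>0$, form disjoint pools of sizes

$$n_j=\lfloor(1-\tau)\tau^{j-1}(N-N^{2/3})\rfloor,\qquad 1\le j\le J,$$

where $J$ is the last index with $n_J\ge\sqrt N$. Then $J=O(\log N)$ and $n_J=O(\sqrt N)$. The remaining $n_0\sim N^{2/3}$ slabs form pool $0$. Split it as in Section IV C, with $R$ chosen so that the unit neighbourhood of $\Omega$ lies in $Y_{R-1}$. Note that $|V|=o(N)$ in probability.

*Counting admissible orderings.* Given orderings $\alpha^{(1)},\dots,\alpha^{(J)}$ of pools $1,\dots,J$, put

$$y_0=Vg_N^{-1}o,\qquad y_j=Z^{\alpha^{(j)}}y_{j-1}.$$

Call the first $j$ orderings *admissible* if $|y_i|\le\tau^2n_i$ for $1\le i\le j$. Let $\mathcal N_j$ be the number of admissible choices, with $\mathcal N_0=1$.

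Since $\sum_j1/n_j\to0$, Eq. (11) with tolerance $\tau^2$ holds w.h.p. for all these pools. For pool $1$ we use it near $x/(1-\tau)$, which is the limit of $\lambda(g_NV^{-1})/n_1$. For later pools we use it within distance $2\tau$ of the origin, because $|y_{j-1}|\le2\tau n_j$. Both points are interior for small $\tau$ (for the origin, see subsection 7). With $C$ independent of $\tau$, we obtain

$$\mathcal N_1\ge n_1!\,e^{-n_1[\kappa(x/(1-\tau))+\tau]},\qquad \mathcal N_j\ge\mathcal N_{j-1}\,n_j!\,e^{-Cn_j}\quad(1\le j\le J).\tag{A11}$$

Stirling's formula gives $\prod_{j\ge1}n_j!\ge N!\,e^{-N\mathsf H(\tau)-o(N)}$, where $\mathsf H(\tau)$ is the entropy of the distribution $(1-\tau)\tau^{j-1}$. This entropy tends to zero with $\tau$. By continuity of $\kappa$, we can fix $\tau$ so that w.h.p.

$$\mathcal N_J\,\epsilon^D\ge1.\tag{A12}$$

*Counting collisions.* A *collision* is an ordered pair of admissible sequences with $d(y_J,y_J')\le2\epsilon$. Its *type* is the largest $j$ for which the two concatenated orderings of pools $J,\dots,j$ are far. If there is no such $j$, the full concatenations are near. There are at most $N^C\mathcal N_J$ pairs of this last kind.

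By Chebyshev's inequality, w.h.p. the total length of pools $j,\dots,J$ is at most $Cn_j$ for every $j\ge1$. We count collisions on this event.

Fix $j$, condition on pools $0,\dots,j-1$, and put $\Gamma_j=\prod_{i>j}n_i!$. In a pair of type $j$, the orderings of pools $J,\dots,j+1$ are near. If we require admissibility only up to level $j-1$, there are thus at most $N^C\mathcal N_{j-1}^2\,n_j!^2\,\Gamma_j$ candidate pairs.

Let $U$ and $U'$ be the two products of pools $J,\dots,j$ for one candidate. A collision requires

$$U^{-1}U'\in\{g:d(y_{j-1},gy_{j-1}')\le2\epsilon\}.$$

This set has Haar measure at most $C\epsilon^D$. By Eq. (12), each candidate therefore contributes probability at most $e^{Cn_j}\epsilon^D$.

Apply Markov's inequality with a spare factor $N$, followed by a union bound over $j$. W.h.p., for every $j$, the number of collisions of type $j$ is at most

$$N^Ce^{Cn_j}\epsilon^D\,\mathcal N_{j-1}^2\,n_j!^2\,\Gamma_j\ \le\ N^C\,\frac{e^{C'n_j}}{\Gamma_j}\,\epsilon^D\mathcal N_J^2,$$

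where we used Eq. (A11). For $j<J$ and large $N$, we have $\Gamma_j\ge n_{j+1}!\ge e^{C'n_j}$, since $n_{j+1}\sim\tau n_j$ and $n_{j+1}\ge\sqrt N$. For $j=J$, the factor $e^{C'n_J}$ is $e^{O(\sqrt N)}$. Together with Eq. (A12), this bounds the total number of collisions by $e^{O(\sqrt N)}\epsilon^D\mathcal N_J^2$.

*Covering.* Let $S$ be the union of the $\epsilon$-balls about the admissible endpoints $y_J$. Two of these balls meet only if their sequences collide. The Cauchy–Schwarz inequality, applied to the sum of their indicator functions, gives

$$m(S)\ge\frac{c\,\mathcal N_J^2\,\epsilon^D}{\#\{\text{collisions}\}}\ge e^{-O(\sqrt N)}.$$

Also $S\subset Y_{O(\sqrt N)}$, and $S$ depends only on $V$ and on pools $1,\dots,J$. As $\sqrt N=o(n_0)$, Eq. (13) applies. W.h.p. the part of $Y_{R-1}$ outside $\mathcal WS$ has measure smaller than that of an $\epsilon$-ball, which is $e^{-O(N\log N)}$.

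Every $y\in\Omega$ is therefore within $\epsilon$ of $\mathcal WS$. Since $G$ acts by isometries, $y$ is within $2\epsilon$ of a point

$$w\,Z^{\alpha^{(J)}}\cdots Z^{\alpha^{(1)}}V\,g_N^{-1}o,\qquad w\in\mathcal W.$$

The product preceding $g_N^{-1}$ uses every slab exactly once. Hence $\epsilon_N\le2\epsilon$, which completes the proof of Eq. (4).

### 7. Proof of Eqs. (6), (8) and (10)

Since $\mu$ has a density, $\lambda(X)$ lies almost surely in the open chamber, and so does its mean. The Weyl orbit of such a point spans $\mathfrak a$ and has barycentre zero. Thus $0\in\operatorname{int}\Pi$. Convexity and $W$-invariance show that $\Lambda$ is least at $0$, which gives $\kappa(0)=-\Lambda(0)$.

For $s=\rho$ the tilt in Eq. (A5) is trivial, so $\gamma=\nabla\Lambda(\rho)$ and $\kappa(\gamma)=2\langle\rho,\gamma\rangle$. By Eq. (A1), the weighted average $\nabla_s\log\varphi_s(X)$ lies almost surely in the interior of $\operatorname{conv}W\lambda(X)$. Taking expectations of support functions gives $\gamma\in\operatorname{int}\Pi$. This proves Eq. (6). Equations (7) and (9) then follow from Eq. (4) and the law of large numbers.

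For complex Gaussian matrices with $M=2$, put $t=\log(s_1/s_2)$. Haar measure has radial part proportional to $\sinh^2t\,dt$, and $f\propto\cosh^{-4}t$. Thus $u=\tanh t$ has density $3u^2$ on $[0,1]$, whence $\mathbb E\log\sinh t=1-\log2$.

The density of $t$ can also be written as $\operatorname{sech}^2t+\frac12(\operatorname{sech}^2t)''$. Integration by parts and analytic continuation give

$$\mathbb E\,t^z=2^{1-z}\,\Gamma(z+1)\,[\eta_D(z)+2\eta_D(z-2)],\qquad \eta_D(z)=(1-2^{1-z})\zeta(z).$$

Differentiating at $z=0$ yields $\mathbb E\log t=\log(\pi/4)-\gamma_E+7\zeta(3)/\pi^2$. Since $\Xi=t/\sinh t$, Eq. (8) follows.

Finally, a single-channel slab with singular values $e^{\pm x}$ has $T^{-1/2}=\cosh x$. Gauss's integral for the arithmetic-geometric mean gives

$$\Xi=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\sqrt{e^{2x}\cos^2\phi+e^{-2x}\sin^2\phi}}=\frac1{\mathrm{AGM}(e^x,e^{-x})}=\frac1{\mathrm{AGM}(1,\cosh x)}.$$

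Substitution into Eq. (9), with $D=2$, proves Eq. (10).
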